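# Low-Power Distributed Hypothesis Testing: Criteria for Useless Communication and Exact Exponents for Tame Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed hypothesis testing of finite-alphabet sources when $K$ sensors reach a decision center over a memoryless multiple-access channel (MAC) at an input cost that is sublinear in the blocklength. Bouette and Wigger gave a sufficient condition for the Stein-exponent to equal that of the decision center's local test. We give conditions that are sufficient for arbitrary channel alphabets, and that are also necessary whenever each sensor would help over a noiseless zero-rate link. They involve only divergences between output laws of a single channel use.

When the alternative hypothesis has full support, we also determine the exponent itself on a class of MACs that we call tame, for every sublinear budget and every type-I error level. This class contains all finite-input MACs and broad families of continuous MACs under moment constraints. The general formula is multi-letter. We evaluate it in closed form for generalized Gaussian and Poisson MACs whose suitably normalized budgets converge.

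## I. Introduction

A battery-driven sensor can collect many samples but can afford few transmissions. It is therefore natural to ask whether such sensors improve a decision at all, and if so by how much. We measure performance by the Stein-exponent, the best exponential decay rate of the type-II error probability when the type-I error probability is asymptotically at most $\epsilon$.

Ahlswede and Csiszár [2] studied this exponent for a noiseless link of positive rate. For links of zero rate, Han [3] proposed that the sensor report one bit, namely whether its observation is typical under the null hypothesis. Shalaby and Papamarcou [4] proved this optimal when the alternative has full support. Noisy discrete channels without cost constraints were treated in [5], [6], where sums of a source divergence and a channel divergence enter the exponent.

Sublinear cost constraints were studied by Bounhar, Sarkiss and Wigger [7]. For one sensor and a discrete memoryless channel, the exponent is the local one if all transition probabilities are positive, and the noiseless zero-rate one otherwise. Intermediate values arise when the constraint holds only in expectation [7] or is replaced by covertness [8].

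The work closest to ours is that of Bouette and Wigger [1], who consider two sensors. Their main theorem shows that the exponent is local if, on a likely set of outputs, all admissible inputs have the same likelihood up to subexponential factors. They verify this for generalized Gaussian noise of order $p$ under a $p$-th moment constraint, and they divide discrete MACs into four classes. Their condition is an $n$-letter one and gives no information when it fails. They leave more general continuous channels open.

We strengthen their main theorem as follows.

- For every memoryless MAC and any number of sensors, Theorem 1 gives criteria for the exponent to be local. They are sufficient for all sources and necessary when every sensor is informative. They cover strictly more channels than the condition in [1].
- For tame MACs and full-support alternatives, Theorem 2 gives the exact exponent, whether or not it is local. The condition in [1] is the simplest case of tameness. Encoders that depend only on the type of the observation are optimal, but one-bit encoders need not be.
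- Under the same assumptions and a mild condition on the divergences, Theorem 3 gives a single-letter exponent for large sublinear budgets. For two and three sensors there are 5 and 19 classes of channels, against 4 and 8 for finite alphabets.
- For full-support alternatives and convergent normalized budgets, Theorems 4 and 5 give closed forms. Communication becomes useful at budgets of order $n^{q/p}$ for generalized Gaussian noise under a $q$-th moment constraint with $q<p$, and of order $n/\ln n$ for the Poisson MAC.

Several of our tools are known. The two-word scheme of Lemma 1 is Han's, protected against noise as in [5]–[7]. Lemma 3 is the blowing-up argument of [4]. Divergence per unit cost goes back to Verdú [9], our general formula is of information-spectrum type [10], and covering by product sets is standard in communication complexity [11]. Type-based encoders were studied as a modeling assumption in [12].

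Sections II and III fix the notation and the model. Section IV states the results, Sections V–VIII prove them, and Section IX concludes.

## II. Notation

Logarithms are natural. We write $[K]=\{1,\dots,K\}$ and $S^c=[K]\setminus S$. Boldface denotes sequences of length $n$. The maximum norm is $\|\cdot\|$, and $\|\mathbf b\|_p^p=\sum_i|b_i|^p$. Distances between probability mass functions (pmfs) are in total variation.

The Kullback–Leibler divergence is $D(\cdot\|\cdot)$. For $\alpha\in(0,1)$, the Rényi divergence between laws with densities $p_1,p_2$ is $D_\alpha=\frac1{\alpha-1}\ln\int p_1^\alpha p_2^{1-\alpha}$. It is additive over products and is at most $D$.

## III. General Model

We use the model of [1] with $K\ge1$ sensors. Sensor $k$ observes $\mathbf U_k$ and the decision center observes $\mathbf V$. The source alphabets are finite. The tuple $(\mathbf U_1,\dots,\mathbf U_K,\mathbf V)$ has law $P^{\otimes n}$ under $H=0$ and $Q^{\otimes n}$ under $H=1$, where $P\ll Q$. We write $Q>0$ if $Q$ has full support.

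Sensor $k$ has an arbitrary input alphabet $\mathcal X_k$ and a cost $c_k:\mathcal X_k\to[0,\infty)$ that vanishes at exactly one symbol, called $0$. Its budget is *sublinear*:

$$\Gamma_k(n)\to\infty,\qquad \Gamma_k(n)/n\to0. \tag{1}$$

It sends $f_k(\mathbf U_k)\in\mathcal A_{n,k}$, where $\mathcal A_{n,k}$ is the set of sequences of total cost at most $\Gamma_k(n)$.

A *letter* is a tuple $x=(x_1,\dots,x_K)$, and $c(x)=\sum_kc_k(x_k)$. A *word* is a tuple $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$, and $\mathbf x(i)$ is its letter at time $i$. A word is *admissible* if it lies in $\mathcal A_n=\prod_k\mathcal A_{n,k}$. Two letters or words form an *$S$-pair* if their components agree for all $k\notin S$.

The letter $x$ produces the output law $W_x$, and the word $\mathbf x$ produces the product law $W_{\mathbf x}$. We write $w(\cdot|\cdot)$ for densities with respect to a $\sigma$-finite measure. Theorem 1 needs no common dominating measure, because its proof compares only finitely many words at a time.

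The decision is $g(\mathbf Y,\mathbf V)\in\{0,1\}$, with type-I and type-II error probabilities $\alpha_n$ and $\beta_n$.

**Definition 1.** For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*(\epsilon,\Gamma)$ is the supremum of all $\theta$ for which some sequence of codes satisfies

$$\limsup_n\alpha_n\le\epsilon,\qquad\liminf_n-\tfrac1n\ln\beta_n\ge\theta. \tag{2}$$

For $T\subseteq[K]$, let

$$E_T=\min\big\{D(\tilde P\|Q):\ \tilde P_V=P_V,\ \ \tilde P_{U_k}=P_{U_k}\text{ for }k\in T\big\}. \tag{3}$$

This is Han's exponent when only the sensors in $T$ are present. It is nondecreasing in $T$, and $E_\emptyset=D(P_V\|Q_V)$ is the local exponent. Sensor $k$ is *informative* if $E_{\{k\}}>E_\emptyset$. By the chain rule, this means that $\sum_vP_V(v)Q_{U_k|V}(\cdot|v)\neq P_{U_k}$.

Finally, define

$$L(\bar{\mathbf x},\mathbf x)=\frac1n\ln\frac{w(\mathbf Y|\bar{\mathbf x})}{w(\mathbf Y|\mathbf x)}, \tag{4}$$

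with value $-\infty$ where the numerator vanishes. Unless stated otherwise, $\mathbf Y\sim W_{\bar{\mathbf x}}$. Markov's inequality gives, for every real $t$,

$$W_{\mathbf x}[L\ge t]\le e^{-nt},\qquad W_{\bar{\mathbf x}}[L\le-t]\le e^{-nt}. \tag{5}$$

## IV. Results

### A. When communication is useless

For letters $x,x'$, let $N_n(x,x')$ be the largest integer $N\le n$ such that $Nc_k(x_k)\le\Gamma_k(n)$ and $Nc_k(x_k')\le\Gamma_k(n)$ for all $k$. For $1\le t<n$, put

$$\Delta_n(t)=\sup_{x,x':\,N_n(x,x')\ge1}\frac{N_n(x,x')}{n}\,D_{1-t/n}(W_x\|W_{x'}),\qquad \Delta(t)=\liminf_n\Delta_n(t). \tag{6}$$

We also use a quantity that does not depend on the budgets:

$$d_S=\inf_{\lambda\ge0}\ \sup_{S\text{-pairs }(x,x')}\big\{D(W_x\|W_{x'})-\lambda\,(c(x)+c(x'))\big\}\in[0,\infty]. \tag{7}$$

**Theorem 1.** *Consider any memoryless MAC, and suppose that every sensor is informative.*

1. *For given budgets, $\theta^*(0,\Gamma)=D(P_V\|Q_V)$ if and only if $\inf_{t\ge1}\Delta(t)=0$.*
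2. *For given budgets, $\theta^*(\epsilon,\Gamma)=D(P_V\|Q_V)$ for all $\epsilon\in[0,1)$ if and only if $\Delta(1)=0$.*
3. *For given $\epsilon\in[0,1)$, $\theta^*(\epsilon,\Gamma)=D(P_V\|Q_V)$ for all sublinear budgets if and only if $d_{[K]}=0$.*

*The three "if" statements hold for all $P\ll Q$, whether or not the sensors are informative.*

*Proof:* See Section V.

**Remark 1.** The hypothesis of [1, Theorem 1], read uniformly as in its proof, asks for sets $\mathcal D_n$ of probability tending to one on which all likelihood ratios are $e^{o(n)}$. It forces $L\to0$ in probability, uniformly over admissible pairs. By (16) below, this gives $\Delta(1)=0$. Theorem 1 thus contains that result.

**Example 1 (the inclusion is strict).** Let $Y=\sum_kx_k+Z$ and $c_k(x)=x^2$, where $Z$ has density $z^2e^{-z^2/2}/\sqrt{2\pi}$. With $b=\sum_k(x_k-x'_k)$,

$$D(W_x\|W_{x'})=b^2/2+2\,\mathbb E\ln|Z|-2\,\mathbb E\ln|Z+b|.$$

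The last expectation is continuous in $b$ and bounded below, so $d_{[K]}=0$ and the exponent is local. However, every output with $y_1^2\le\Gamma_1(n)$ has likelihood zero under some admissible word. No sets $\mathcal D_n$ exist.

**Example 2 (the exponent can depend on $\epsilon$).** Let $K=1$ and $Y=(G,Gx+Z)$, where $G$ is a uniform bit and $Z$ is an independent standard Gaussian. Take $c_1(x)=|x|$ and $\Gamma_1(n)=\sqrt n$.

If $N_n(x,x')=N$, then $D_{1-t/n}\le\min\{n\ln2/t,\ n/N^2\}$. Hence $\Delta(t)\le\sqrt{\ln2/t}$. The pair $(\sqrt n,0)$ gives $\Delta(1)\ge-\ln\frac{1+e^{-1/2}}2>0$. An informative sensor is therefore useless at $\epsilon=0$ and useful at some $\epsilon<1$.

### B. The exact exponent of tame channels

A *box* is a product set $\mathcal B_1\times\dots\times\mathcal B_K\subseteq\mathcal A_n$.

**Definition 2.** A MAC is *tame* for given budgets if the following holds for each $\delta\in(0,1)$ and all large $n$. There are a probability density $r$ on the output sequences and, for each $\mathbf y$, a list of at most $e^{n\delta}$ boxes, with membership measurable in $\mathbf y$. For all $\bar{\mathbf x},\mathbf x\in\mathcal A_n$, both of these statements hold with $W_{\bar{\mathbf x}}$-probability at least $1-\delta$:

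- **(T1)** $w(\mathbf Y|\bar{\mathbf x})\le e^{n\delta}r(\mathbf Y)$.
- **(T2)** Either $L(\bar{\mathbf x},\mathbf x)>1/\delta$, or the list of $\mathbf Y$ has a box that contains $\mathbf x$ and all of whose words $\mathbf x'$ satisfy $w(\mathbf Y|\mathbf x')\ge e^{-n\delta}w(\mathbf Y|\mathbf x)$.

The hypothesis in Remark 1 gives tameness with the single box $\mathcal A_n$. Many other channels are tame as well.

**Proposition 1.** *A MAC with sublinear budgets is tame in each of the following cases.*

- *(a) Each $\mathcal X_k$ is countable and $\sum_{x\in\mathcal X_k}e^{-\lambda c_k(x)}<\infty$ for some $\lambda$. The output alphabet is arbitrary.*
- *(b) The MAC consists of $K\ge1$ independent links, and on each link the supremum of $I(\mathbf X_k;\mathbf Y_k)$ over admissible inputs is $o(n)$.*
- *(c) $Y=\sum_kh_kx_k+Z$ with real inputs, $h_k\neq0$, and $c_k(x)\ge|x|^q$ for some $q>0$. The noise density $p_Z$ is bounded, has finite differential entropy, and is piecewise monotone with finitely many pieces.*
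- *(d) Inputs and outputs are real vectors, $c_k(x)\ge\|x\|^q$ for some $q>0$, and $w>0$. For some $A>0$ we have $\mathbb E_{W_x}\|Y\|\le(2+\|x\|)^A$ and, whenever $\|x-x'\|\le1$,*
$$|\ln w(y|x)-\ln w(y|x')|\le(2+\|x\|+\|y\|)^A\,\|x-x'\|.$$

*Proof:* See Appendix A.

Case (c) includes generalized Gaussian, uniform, exponential and Cauchy noise. Case (d) includes vector Gaussian and Rayleigh fading MACs, and the Poisson MAC with positive dark current.

For a tuple $\tau=(\tau_1,\dots,\tau_K)$ of pmfs on the sensors' source alphabets, let

$$E(\tau)=\min\big\{D(\tilde P\|Q):\ \tilde P_V=P_V,\ \ \tilde P_{U_k}=\tau_k\text{ for all }k\big\}. \tag{8}$$

Put $\bar\tau=(P_{U_1},\dots,P_{U_K})$. A *grid* is a finite product set $\mathcal G=\prod_k\mathcal G_k$ of such tuples that contains $\bar\tau$. A *signaling rule* consists of maps $\phi_k:\mathcal G_k\to\mathcal A_{n,k}$, and $\phi(\tau)$ denotes the word $(\phi_k(\tau_k))_k$. Define

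$$\Lambda_\phi=\min_{\tau\in\mathcal G}\big\{E(\tau)+L(\phi(\bar\tau),\phi(\tau))\big\}, \tag{9}$$

$$\Theta(\epsilon,\mathcal G)=\sup\Big\{\theta:\ \limsup_n\,\inf_\phi W_{\phi(\bar\tau)}[\Lambda_\phi<\theta]\le\epsilon\Big\}. \tag{10}$$

Let $\kappa_S\in[0,\infty]$ be the infimum of all $t\ge0$ such that $W_{\bar{\mathbf x}}[L(\bar{\mathbf x},\mathbf x)>t]\to0$ uniformly over admissible $S$-pairs.

**Theorem 2.** *If $Q>0$ and the MAC is tame for the budgets $\Gamma$, then for every $\epsilon\in[0,1)$,*

$$\theta^*(\epsilon,\Gamma)=\inf_{\mathcal G}\Theta(\epsilon,\mathcal G). \tag{11}$$

*In particular,*

$$\theta^*(\epsilon,\Gamma)\le\min_{S\subseteq[K]}\{E_{S^c}+\kappa_S\}. \tag{12}$$

*Proof:* See Section VI.

**Remark 2.** The exponent (11) is approached by encoders that depend only on a quantized type. In contrast to [1] and [4], two codewords per sensor do not always suffice. Appendix B gives a vector Gaussian example.

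**Example 3 (zero rate does not replace tameness).** Let each of two sensors send either $0$ or, at unit cost, any finite binary string. Let $Y=1$ if they send the same string and $Y=0$ otherwise. The output has at most $\Gamma_1(n)$ ones and so carries $o(n)$ bits.

Let $V$ be constant, and let $U_1,U_2$ be uniform bits that are equal under $P$ and independent under $Q$. The right side of (11) is at most $E(\bar\tau)=0$. Yet sending each observation as a single letter achieves the exponent $\ln2$.

### C. Large sublinear budgets

**Theorem 3.** *Let $Q>0$, let the MAC be tame for all sublinear budgets, and suppose that $d_S\in\{0,\infty\}$ for all $S$. Put $\mathcal N=\{S:d_S=0\}$.*

1. *For all $\epsilon\in[0,1)$ and all sublinear budgets,*
$$\theta^*(\epsilon,\Gamma)\le\min_{S\in\mathcal N}E_{S^c}. \tag{13}$$
*There is a sublinear $\Gamma_0$, depending only on the channel and the costs, such that equality holds whenever $\Gamma_k\ge\Gamma_0$ for all $k$.*
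2. *Every nonempty family of subsets of $[K]$ that is closed under taking subsets equals $\mathcal N$ for some such MAC. This MAC can be chosen with binary inputs, countable output and positive transition probabilities.*

*Proof:* See Section VII.

**Remark 3.** The assumption on $d_S$ holds if $D(W_x\|W_{x'})\to0$ as $s=c(x)+c(x')\to0$, and hence for all finite input alphabets. Indeed, $d_S<\infty$ gives $D\le A+\lambda s$ for some $A,\lambda\ge0$. If also $D\le\delta$ for $s\le s_0$, then $D\le\delta+(\lambda+A/s_0)s$ on all $S$-pairs. So $d_S=0$.

**Remark 4.** With finite input and output alphabets, finiteness of $D$ is transitive. The family $\mathcal N$ then consists of all subsets of one set, which for $K=2$ gives the four classes of [1]. In general there is a fifth class, $\mathcal N=\{\emptyset,\{1\},\{2\}\}$, with exponent $\min\{E_{\{1\}},E_{\{2\}}\}$. There the two sensors can raise a reliable alarm together, although neither can alone.

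### D. Generalized Gaussian and Poisson channels

**Theorem 4.** *Let $Q>0$ and $p,q,\sigma>0$. Let $Y=\sum_kh_kx_k+Z$ with $\mathcal X_k=\mathbb R$, $h_k\ne0$, $p_Z(z)\propto e^{-|z|^p/(2\sigma^p)}$ and $c_k(x)=|x|^q$. Suppose that the limits $a_k=\lim_n|h_k|\,\Gamma_k(n)^{1/q}n^{-1/p}\in[0,\infty]$ exist. Then for every $\epsilon\in[0,1)$,*

$$\theta^*(\epsilon,\Gamma)=\min_{S\subseteq[K]}\{E_{S^c}+F_S\},\qquad F_S=\begin{cases}2^{p-1}\sigma^{-p}\big(\sum_{k\in S}a_k\big)^p,&p\ge1,\\[2pt] \sigma^{-p}\sum_{k\in S}a_k^p,&p<1.\end{cases} \tag{14}$$

For $q\ge p$, all $a_k$ vanish and the exponent is local. The case $q=p$ is the one treated in [1].

**Theorem 5.** *Let $Q>0$. Let $Y$ be Poisson with mean $\nu+\sum_kx_k$, where $\nu>0$, $\mathcal X_k=[0,\infty)$ and $c_k(x)=x$. Suppose that the limits $a_k=\lim_n\Gamma_k(n)\ln n/n\in[0,\infty]$ exist. Then for every $\epsilon\in[0,1)$,*

$$\theta^*(\epsilon,\Gamma)=\min_{S\subseteq[K]}\Big\{E_{S^c}+\sum_{k\in S}a_k\Big\}. \tag{15}$$

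*Proofs:* See Section VIII.

## V. Proof of Theorem 1

The local test always achieves $E_\emptyset$. Both directions of the proof use the following identity, which holds because the channel is memoryless:

$$\mathbb E\,e^{-tL(\bar{\mathbf x},\mathbf x)}=\exp\Big(-\frac tn\sum_{i=1}^nD_{1-t/n}\big(W_{\bar{\mathbf x}(i)}\|W_{\mathbf x(i)}\big)\Big). \tag{16}$$

### A. Sufficiency

Fix admissible words $\bar{\mathbf x},\mathbf x$ and let $N_i=N_n(\bar{\mathbf x}(i),\mathbf x(i))\ge1$. If $N_i<n$, then $N_i+1\le2N_i$ repetitions exceed some budget. In all cases, therefore,

$$\frac1{N_i}\le\frac1n+2\sum_k\frac{c_k(\bar x_{k,i})+c_k(x_{k,i})}{\Gamma_k(n)},$$

and so $\sum_i1/N_i\le4K+1$. The $i$-th divergence in (16) is at most $n\Delta_n(t)/N_i$. Hence $\mathbb Ee^{-tL}\ge e^{-t(4K+1)\Delta_n(t)}$.

By (5), $\mathbb E(e^{-tL}-1)^+\le\int_1^\infty s^{-n/t}\,ds=t/(n-t)$. For $\eta>0$, Markov's inequality applied to $(1-e^{-tL})^+$ now gives

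$$p_n(\eta):=\sup_{\bar{\mathbf x},\mathbf x\in\mathcal A_n}W_{\bar{\mathbf x}}[L>\eta]\le\frac{1-e^{-t(4K+1)\Delta_n(t)}+t/(n-t)}{1-e^{-t\eta}}. \tag{17}$$

Next fix a code. Draw $(\mathbf U,\mathbf V,\mathbf Y)$ under $H=0$, where $\mathbf U=(\mathbf U_1,\dots,\mathbf U_K)$. Given $\mathbf V$, draw $\mathbf U'\sim Q_{U|V}^{\otimes n}(\cdot|\mathbf V)$ independently of $(\mathbf U,\mathbf Y)$. Then

$$\begin{aligned}\beta_n&\ge\mathbb E\Big[\frac{Q_V^{\otimes n}(\mathbf V)}{P_V^{\otimes n}(\mathbf V)}\,e^{-nL(f(\mathbf U),f(\mathbf U'))}\,\mathbb 1\{g(\mathbf Y,\mathbf V)=0\}\Big]\\&\ge e^{-n(E_\emptyset+2\eta)}\big(1-\alpha_n-p_n(\eta)-o(1)\big).\end{aligned} \tag{18}$$

The first step is a change of measure. The second uses the law of large numbers for $\mathbf V$, and the fact that $\mathbf Y\sim W_{f(\mathbf U)}$ given $(\mathbf U,\mathbf U')$. By (2), it suffices to show, for every $\eta$, that the last factor in (18) exceeds a positive constant along a subsequence.

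*Part 1.* Choose $t$ with $(4K+1)\Delta(t)<\eta$. Then (17) gives $\liminf_np_n(\eta)<1$, while $\alpha_n\to0$.

*Part 2.* With $t=1$, (17) gives $\liminf_np_n(\eta)=0$, while $\limsup_n\alpha_n<1$.

*Part 3.* If $d_{[K]}=0$, then for each $\delta>0$ there is a $\lambda$ with $D(W_x\|W_{x'})\le\delta+\lambda(c(x)+c(x'))$ for all letters. Thus $\Delta_n(1)\le\delta+2\lambda\sum_k\Gamma_k(n)/n$. So $\Delta(1)=0$ and Part 2 applies.

### B. Necessity

We need two lemmas, which are also used later.

**Lemma 1.** *For each $n$, let $\bar{\mathbf x},\mathbf x'$ be admissible. Let $\mathbf x^S$ have components $\mathbf x'_k$ for $k\in S$ and $\bar{\mathbf x}_k$ otherwise. Fix numbers $t_S\ge0$ with $t_\emptyset=0$. If*

$$\limsup_nW_{\bar{\mathbf x}}\big[L(\bar{\mathbf x},\mathbf x^S)<t_S\text{ for some }S\text{ with }t_S>0\big]\le\epsilon,$$

*then $\theta^*(\epsilon,\Gamma)\ge\min_S\{E_{S^c}+t_S\}$.*

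*Proof:* Call a sequence typical if its type is within $n^{-1/3}$ of the corresponding marginal of $P$. Sensor $k$ sends $\bar{\mathbf x}_k$ if $\mathbf U_k$ is typical and $\mathbf x_k'$ otherwise. The decision is $0$ if $\mathbf V$ is typical and $L(\bar{\mathbf x},\mathbf x^S)\ge t_S$ whenever $t_S>0$. Under $H=0$, all sequences are typical with probability tending to one, so $\limsup_n\alpha_n\le\epsilon$.

Under $H=1$, consider the event that $\mathbf V$ is typical and that $S$ is the set of atypical sensors. By the method of types and lower semicontinuity of $D(\cdot\|Q)$, it has probability at most $e^{-n(E_{S^c}-o(1))}$. On this event the input is $\mathbf x^S$, so by (5) the decision is $0$ with probability at most $e^{-nt_S}$. Summing over $S$ proves the claim. ∎

**Lemma 2.** *Let $d_S>0$ and $\gamma\in(0,1]$. There are $S$-pairs of words, of total cost $o(n)$ and zero after time $\lfloor\gamma n\rfloor$, such that $W_{\bar{\mathbf x}}[L\ge t]\to1$ for every $t<\gamma d_S$.*

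*Proof:* Take positive numbers $t_j<d_S$ increasing to $d_S$. By (7) with $\lambda=jt_j$, some $S$-pair of letters has total cost $s_j$ and divergence $D^{(j)}>t_j(1+js_j)$. Repeat it $\lfloor\gamma n/(1+js_j)\rfloor$ times, at total cost at most $n/j$.

The negative part of a log-likelihood ratio is integrable, so the law of large numbers applies even if $D^{(j)}=\infty$. Hence there are $n_1<n_2<\cdots$ such that the $j$-th construction satisfies $W_{\bar{\mathbf x}}[L\ge\gamma t_j]\ge1-1/j$ for $n\ge n_j$. Use it for $n_j\le n<n_{j+1}$. ∎

Suppose that some admissible pairs satisfy $\limsup_nW_{\bar{\mathbf x}}[L<d]\le\epsilon$ for a constant $d>0$. Lemma 1, with $t_{[K]}=d$ and all other $t_S=0$, gives

$$\theta^*(\epsilon,\Gamma)\ge\min\Big\{E_\emptyset+d,\ \min_kE_{\{k\}}\Big\}>E_\emptyset .$$

It remains to find such pairs when the criteria fail. If $\Delta_n(t)>2d$, take a pair of letters that witnesses this and repeat it $N_n(x,x')$ times, followed by zeros. By (16) and Markov's inequality, $W_{\bar{\mathbf x}}[L<d]\le e^{-td}$.

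For Part 1, choose $0<2d<\inf_t\Delta(t)$ and let $t$ tend to infinity slowly with $n$. For Part 2, choose $0<2d<\Delta(1)$, $t=1$ and $\epsilon=e^{-d}$. For Part 3, choose $0<d<d_{[K]}$ and use Lemma 2 with $\gamma=1$, taking each budget to be the resulting cost plus $\sqrt n$. ∎

## VI. Proof of Theorem 2

### A. Achievability

Fix $\zeta>0$ and a grid in which each $\mathcal G_k$ is a $\zeta$-net. Let $\theta<\Theta(\epsilon,\mathcal G)$, and choose rules $\phi$ that come within $1/n$ of the infimum in (10).

Sensor $k$ sends $\phi_k(\hat\tau_k)$, where $\hat\tau_k$ is a point of $\mathcal G_k$ nearest to the type of $\mathbf U_k$. The decision is $0$ if the type of $\mathbf V$ is within $\zeta$ of $P_V$ and $\Lambda_\phi\ge\theta$. Under $H=0$, we have $\hat\tau=\bar\tau$ with probability tending to one, so $\limsup_n\alpha_n\le\epsilon$.

Consider a joint pmf whose marginals are within $\zeta$ of $\tau_1,\dots,\tau_K,P_V$. Applying a maximal coupling to each coordinate produces a pmf with exactly these marginals, at distance at most $(K+1)\zeta$. Since $Q>0$, the function $D(\cdot\|Q)$ is uniformly continuous. The original pmf therefore has divergence at least $E(\tau)-\omega(\zeta)$, where $\omega(\zeta)\to0$ as $\zeta\to0$.

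The method of types and (5) now give

$$\beta_n\le\sum_{\tau\in\mathcal G}e^{-n(E(\tau)-\omega(\zeta)-o(1))}\,e^{-n(\theta-E(\tau))}.$$

So $\theta^*\ge\Theta(\epsilon,\mathcal G)-\omega(\zeta)$. Letting $\zeta\to0$ proves "$\ge$" in (11).

### B. Converse

We first isolate the argument of [4].

**Lemma 3.** *Let $Q>0$, and fix $\tau$ and $\eta>0$. There is a $\delta>0$ such that the following holds for all large $n$. If $\tau_k^{\otimes n}(\mathcal C_k)\ge e^{-n\delta}$ for all $k$ and $P_V^{\otimes n}(\mathcal C_0)\ge e^{-n\delta}$, then $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_K\times\mathcal C_0$ satisfies $Q^{\otimes n}(\mathcal C)\ge e^{-n(E(\tau)+\eta)}$.*

*Proof:* We use the blowing-up lemma in Marton's form [13]. If a set has probability at least $e^{-n\delta}$ under a product measure, then its Hamming neighborhood of radius $n\sqrt{2\delta}$ has probability at least $1-e^{-n\delta}$.

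Let $\hat{\mathcal C}$ be the product of these neighborhoods, and let $\tilde P$ attain (8). Then $\tilde P^{\otimes n}(\hat{\mathcal C})\ge1-(K+1)e^{-n\delta}$. A change of measure and the law of large numbers give $Q^{\otimes n}(\hat{\mathcal C})\ge e^{-n(E(\tau)+\eta/2)}$ for large $n$.

Each point of $\hat{\mathcal C}$ differs from a point of $\mathcal C$ at no more than $l=\lfloor(K+1)n\sqrt{2\delta}\rfloor$ times. Hence

$$Q^{\otimes n}(\hat{\mathcal C})\le\binom nl(\min Q)^{-l}\,Q^{\otimes n}(\mathcal C).$$

For small $\delta$, the prefactor is at most $e^{n\eta/2}$. ∎

Fix codes with $\limsup_n\alpha_n\le\epsilon$ and $\beta_n\le e^{-n\theta}$ for large $n$. Fix a grid $\mathcal G$ and $\eta>0$. Take any $\delta\le\eta$ small enough that $1/\delta\ge\theta$ and that Lemma 3 holds with $3\delta$ for every $\tau\in\mathcal G$. Let $\prod_k\mathcal B_{j,k}(\mathbf y)$ be the $j$-th box in the list of $\mathbf y$.

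*Step 1: a random signaling rule.* Draw $(\mathbf U,\mathbf V,\mathbf Y)$ under $H=0$ and set $\mathbf U_k^{\bar\tau_k}=\mathbf U_k$. For every other $\tau_k\in\mathcal G_k$, draw $\mathbf U_k^{\tau_k}\sim\tau_k^{\otimes n}$ independently of everything else. Put

$$\Phi_k(\tau_k)=f_k(\mathbf U_k^{\tau_k}).$$

Given all source sequences, $\mathbf Y\sim W_{\Phi(\bar\tau)}$. So with probability at least $1-|\mathcal G|\delta$, both (T1) and (T2) hold for all pairs $(\Phi(\bar\tau),\Phi(\tau))$.

*Step 2: the source sequences avoid small sets.* Let

$$\mathcal C_{j,k}(\mathbf y)=f_k^{-1}(\mathcal B_{j,k}(\mathbf y)),\qquad\mathcal C_0(\mathbf y)=\{\mathbf v:g(\mathbf y,\mathbf v)=0\}.$$

Let $\mathcal F$ be the event that one of the following occurs:

- $\mathbf V\in\mathcal C_0(\mathbf Y)$ and $P_V^{\otimes n}(\mathcal C_0(\mathbf Y))<e^{-3n\delta}$;
- for some $j,k,\tau_k$, we have $\mathbf U_k^{\tau_k}\in\mathcal C_{j,k}(\mathbf Y)$ and $\tau_k^{\otimes n}(\mathcal C_{j,k}(\mathbf Y))<e^{-3n\delta}$.

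Suppose for a moment that $\mathbf Y$ had density $r$ and were independent of all source sequences. A union bound would then give $\mathcal F$ probability at most $(1+K|\mathcal G|e^{n\delta})e^{-3n\delta}$. On (T1), the true joint density is at most $e^{n\delta}$ times this independent one. Hence the probability that both $\mathcal F$ and (T1) occur tends to zero.

*Step 3: an upper bound on the error density.* The function

$$\psi(\mathbf y)=\sum_{\mathbf u,\mathbf v}Q^{\otimes n}(\mathbf u,\mathbf v)\,w(\mathbf y|f(\mathbf u))\,\mathbb 1\{g(\mathbf y,\mathbf v)=0\}$$

integrates to $\beta_n$. By Markov's inequality, with probability at least $1-e^{-n\eta}$,

$$\psi(\mathbf Y)\le e^{-n(\theta-\eta)}\,w(\mathbf Y|\Phi(\bar\tau)). \tag{19}$$

*Step 4: a lower bound on the error density.* With probability at least $1-\alpha_n-|\mathcal G|\delta-o(1)$, the decision is $0$, the properties in Step 1 hold, $\mathcal F$ does not occur, and (19) holds. Work on this event and fix $\tau\in\mathcal G$. We claim that

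$$E(\tau)+L(\Phi(\bar\tau),\Phi(\tau))\ge\theta-3\eta. \tag{20}$$

This is clear if $L>1/\delta$. Otherwise (T2) supplies a box, say the $j$-th, that contains $\Phi(\tau)$. Then $\mathbf U_k^{\tau_k}\in\mathcal C_{j,k}(\mathbf Y)$ for every $k$, and also $\mathbf V\in\mathcal C_0(\mathbf Y)$. Since $\mathcal F$ does not occur, Lemma 3 applies to these sets. Restricting the sum defining $\psi$ to their product and using (T2) gives

$$\psi(\mathbf Y)\ge e^{-n(E(\tau)+\eta)}\,e^{-n\delta}\,w(\mathbf Y|\Phi(\tau)).$$

Together with (19), this proves (20).

*Step 5: conclusion.* By averaging, some realization $\phi$ of $\Phi$ satisfies

$$W_{\phi(\bar\tau)}[\Lambda_\phi<\theta-3\eta]\le\alpha_n+|\mathcal G|\delta+o(1).$$

Since $\delta$ can be arbitrarily small, $\Theta(\epsilon,\mathcal G)\ge\theta-3\eta$. As $\eta$ and $\mathcal G$ were arbitrary, (11) follows.

To obtain (12), choose $\tau$ with $\tau_k=\bar\tau_k$ for $k\notin S$ and $E(\tau)=E_{S^c}$, and take a grid containing it. For every rule, $(\phi(\bar\tau),\phi(\tau))$ is an $S$-pair. So for $\theta>E_{S^c}+\kappa_S$, the probability in (10) tends to one uniformly in $\phi$. ∎

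## VII. Proof of Theorem 3

### A. Proof of 1)

*Converse.* Let $d_S=0$. For each $\delta>0$ there is a $\lambda$ such that every admissible $S$-pair satisfies $\mathbb EL\le\delta+2\lambda\sum_k\Gamma_k(n)/n$. By (5), the negative part of $L$ has mean at most $1/n$. Markov's inequality gives $\kappa_S=0$, and (12) yields (13).

*Achievability.* Give each $S\notin\mathcal N$ its own slot of $\lfloor2^{-K}n\rfloor$ channel uses, and fill it with the $S$-pair from Lemma 2 for $\gamma=2^{-K}$. Concatenating and padding with zeros gives words $\bar{\mathbf x},\mathbf x'$ of total cost $o(n)$. Let $\Gamma_0$ be this cost plus $\sqrt n$.

Fix $S\notin\mathcal N$. In the slot of $S$, the word $\mathbf x^S$ agrees with $\mathbf x'$. Since $d_S=\infty$, the contribution of this slot to $L(\bar{\mathbf x},\mathbf x^S)$ tends to infinity in probability. By (5), the other slots together contribute at least $-1$ with probability tending to one.

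Lemma 1 therefore applies with $t_S=E_{[K]}$ for $S\notin\mathcal N$ and $t_S=0$ for $S\in\mathcal N$. Since $\emptyset\in\mathcal N$, it gives equality in (13).

### B. Proof of 2)

On the positive integers, let $\pi_0(y)\propto y^{-3}$, $\pi_1(y)\propto e^{-y}$ and $\pi_2(y)\propto e^{-y^2}$. Then $D(\pi_0\|\pi_2)=\infty$, and all other divergences among these three laws are finite.

Let $\mathcal M$ be the given family. Take $\mathcal X_k=\{0,1\}$ and $c_k(x)=x$. The output has one component for each $T\notin\mathcal M$, and the components are independent given the input. Component $T$ has law $\pi_0$ if all sensors in $T$ send $0$, law $\pi_2$ if they all send $1$, and law $\pi_1$ otherwise.

An $S$-pair of infinite divergence exists exactly when $S$ contains some $T\notin\mathcal M$, that is, when $S\notin\mathcal M$. Thus $d_S=\infty$ for $S\notin\mathcal M$ and $d_S=0$ for $S\in\mathcal M$. The MAC is tame by Proposition 1(a). ∎

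Different families give different exponents for some source. Indeed, let $Q>0$ be a product law, let $V$ be constant, and let $P_{U_k}\ne Q_{U_k}$ exactly for $k\in S$. Then the right side of (13) vanishes if and only if $S\in\mathcal N$.

## VIII. Proofs of Theorems 4 and 5

Both channels are tame, by Proposition 1(c) and (d). We use (12) for the converses and Lemma 1 for achievability.

### A. Generalized Gaussian channels

For an admissible $S$-pair, put $\mathbf b=\sum_{k\in S}h_k(\bar{\mathbf x}_k-\mathbf x_k)$. Then $\|\mathbf b\|_q^q=o(n)$ uniformly, and

$$2\sigma^pnL=\sum_i\big(|Z_i+b_i|^p-|Z_i|^p\big). \tag{21}$$

*Converse.* For each $\gamma>0$ there is a $C_\gamma$ with $|a+b|^p\le(1+\gamma)|a|^p+C_\gamma|b|^p$ for all real $a,b$. Fix $\eta>0$ and let $I=\{i:|b_i|>\eta\}$, so that $|I|=o(n)$. Apply the inequality with $a=b_i$ on $I$ and with $a=Z_i$ elsewhere. This gives

$$2\sigma^pnL\le(1+\gamma)\|\mathbf b\|_p^p+C_\gamma\sum_{i\in I}|Z_i|^p+\gamma\sum_{i=1}^n|Z_i|^p+C_\gamma n\eta^p.$$

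The second term has mean $o(n)$. The third is at most $2\gamma n\,\mathbb E|Z|^p$ with probability tending to one. Letting $\eta\to0$ and then $\gamma\to0$, we obtain

$$\kappa_S\le\limsup_n\,\sup\frac{\|\mathbf b\|_p^p}{2\sigma^pn},$$

where the supremum is over admissible $S$-pairs.

If $q\ge p$, then $\|\mathbf b\|_p^p/n\le(\|\mathbf b\|_q^q/n)^{p/q}\to0$. If $q<p$, every admissible sequence satisfies $\|\mathbf x_k\|_p\le\|\mathbf x_k\|_q\le\Gamma_k^{1/q}$. The triangle inequality for $p\ge1$, or subadditivity of $\|\cdot\|_p^p$ for $p<1$, then gives $\kappa_S\le F_S$.

*Achievability.* For $p\ge1$, let $\bar{\mathbf x}_k$ be a single pulse of amplitude $\operatorname{sgn}(h_k)\Gamma_k^{1/q}$ at time 1, and let $\mathbf x'_k=-\bar{\mathbf x}_k$. For $p<1$, let $\bar{\mathbf x}_k$ and $\mathbf x_k'$ be pulses of amplitude $\Gamma_k^{1/q}$ at times $2k-1$ and $2k$, respectively.

For the pair $(\bar{\mathbf x},\mathbf x^S)$, the sum (21) has at most $2K$ nonzero terms. Since $n^{-1/p}Z_i\to0$, we get $L(\bar{\mathbf x},\mathbf x^S)\to F_S$ in probability. Apply Lemma 1 with $t_S\uparrow F_S$, taking $t_S=0$ when $F_S=0$. ∎

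### B. Poisson channels

Let $\bar s_i$ and $s_i$ be the output means under an admissible $S$-pair. For large $n$ they lie in $[\nu,\nu n]$, and $\sum_i\bar s_i=O(n)$. We have

$$nL=\sum_i\big(Y_i\ln(\bar s_i/s_i)-\bar s_i+s_i\big),$$

so $\operatorname{Var}L=O(\ln^2n/n)$ uniformly. It therefore suffices to study $\mathbb EL$.

*Converse.* The $i$-th term has mean $\bar s_i\ln(\bar s_i/s_i)-\bar s_i+s_i$. If $\bar s_i<s_i$, this is at most $s_i-\bar s_i$. Otherwise it is at most $(\bar s_i-s_i)\ln n$, because $s_i\ln(\bar s_i/s_i)\le\bar s_i-s_i$. Hence $n\,\mathbb EL\le(1+\ln n)\sum_{k\in S}\Gamma_k$, and $\kappa_S\le\sum_{k\in S}a_k$.

*Achievability.* Let $\bar{\mathbf x}_k$ be a pulse of amplitude $\Gamma_k$ at time $k$, and let $\mathbf x'_k$ be zero. Then

$$\mathbb EL(\bar{\mathbf x},\mathbf x^S)=\sum_{k\in S}\frac{(\nu+\Gamma_k)\ln(1+\Gamma_k/\nu)-\Gamma_k}n.$$

Every summand is nonnegative. If $a_k>0$, then $\ln\Gamma_k/\ln n\to1$, so the $k$-th summand tends to $a_k$. Lemma 1 completes the proof. ∎

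## IX. Summary and Discussion

Whether informative low-power sensors help is decided by the divergence that their budgets can buy between two output laws. For tame channels and full-support alternatives, the exponent is obtained by adding a source divergence to a channel log-likelihood ratio and optimizing over type-based signaling. Unlike in the cases solved in [1], it can depend on the growth of the budgets and on $\epsilon$.

Three questions remain open here. Theorems 2–5 assume $Q>0$, and we do not treat alternatives with zeros beyond Theorem 1. We have reduced (11) to single-letter form only in the cases of Theorems 3–5. Finally, Example 3 shows that MACs which compute functions of long inputs require a different formula.

## Appendix A: Proof of Proposition 1

Two observations are used repeatedly.

First, if the list of boxes does not depend on $\mathbf y$, only (T2) needs checking. Choose one word from each nonempty box, and let $r$ be the average of their output densities. Then (T2) with $\mathbf x=\bar{\mathbf x}$ gives (T1) with $2\delta$ in place of $\delta$, and $\delta$ is arbitrary.

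Second, let $\tilde c$ be a cost on a countable set, with a unique zero and with $\sum_xe^{-\lambda\tilde c(x)}<\infty$ for some $\lambda$. The number of sequences of total cost at most $\Gamma$ is at most

$$e^{\lambda\Gamma}\Big(\sum_xe^{-\lambda\tilde c(x)}\Big)^n. \tag{22}$$

The sum tends to one as $\lambda\to\infty$. So this number is $e^{o(n)}$ when $\Gamma=o(n)$.

**Case (a).** Take all admissible words as singleton boxes and apply (22).

**Case (b).** Kemperman's theorem [14] states that a channel whose mutual information has a finite supremum $C$ admits an output law $R$ with $D(W_x\|R)\le C$ for every input $x$. Apply it to the $n$-fold use of link $k$ with inputs in $\mathcal A_{n,k}$. Let $r_k$ be the normalized density of the absolutely continuous part of the resulting law; this replacement does not increase the divergences. Put $r=\prod_kr_k$ and

$$\ell_k(\mathbf x_k)=\ln\frac{w_k(\mathbf Y_k|\mathbf x_k)}{r_k(\mathbf Y_k)}.$$

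The mean of $\ell_k(\bar{\mathbf x}_k)$ is $o(n)$, and its negative part has mean at most one. So $|\ell_k(\bar{\mathbf x}_k)|\le n\delta/K$ for all $k$ with probability tending to one, uniformly. This gives (T1).

By (5), also $\ell_k(\mathbf x_k)\le\ell_k(\bar{\mathbf x}_k)+n$ for all $k$ with probability tending to one. If in addition $L\le1/\delta$, then $|\ell_k(\mathbf x_k)|\le n^2$ for all $k$ and large $n$. The boxes $\prod_k\{\mathbf x_k':\ell_k(\mathbf x_k')\ge j_k\}$, with integers $|j_k|\le n^2$, are polynomially many. The one with $j_k=\lfloor\ell_k(\mathbf x_k)\rfloor$ loses a factor of at most $e^K$, which gives (T2).

**A covering step for (c) and (d).** View letters as points of $\mathbb R^m$, and fix $\delta$. Suppose that a function $\rho(y,x)\in[0,1]$ satisfies

$$w(y|x')\ge e^{-\delta}w(y|x)\quad\text{whenever }\|x'-x\|<\rho(y,x). \tag{23}$$

Suppose also that there is a constant $C$ such that, for large $n$ and every admissible pair, with probability at least $1-\delta$,

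$$L>1/\delta\qquad\text{or}\qquad\sum_i\ln^2\rho(Y_i,\mathbf x(i))\le Cn. \tag{24}$$

We show that (T2) follows. Fix a positive integer $M$. Partition $\mathbb R^m$ into half-open cubes of side $2^{-M}$ centered at the points $2^{-M}z$, $z\in\mathbb Z^m$. Let

$$l_i=\big(\lceil-\log_2\rho(Y_i,\mathbf x(i))\rceil-M\big)^+.$$

Since $(a-M)^+\le a^2/M$, the second alternative in (24) gives $\sum_il_i\le s:=\lfloor C'n/M\rfloor$, where $C'$ does not depend on $M$.

At time $i$, halve the sides of the cube containing $\mathbf x(i)$ a total of $l_i$ times, each time keeping the part that contains $\mathbf x(i)$. The product of the resulting cubes, intersected with $\mathcal A_n$, is a box. By (23), it satisfies the inequality in (T2).

It remains to count the boxes that can arise. A letter in the cube indexed by $z$ has norm at least $2^{-M-1}\|z\|$. So the indices of an admissible word satisfy $\sum_i\|z_i\|^q=o(n)$, and by (22) there are $e^{o(n)}$ index sequences. The $l_i$ and the subcubes can be chosen in at most $\binom{n+s}s2^{ms}$ ways, which is at most $e^{n\delta/2}$ for large $M$. Listing all these boxes proves (T2) with a list that does not depend on $\mathbf y$.

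**Case (c).** Let $p_Z$ have $J$ monotone pieces, and put $\bar p=\sup p_Z$ and $h=\sum_k|h_k|$. Define the level

$$j(z)=\big\lfloor\delta^{-1}\ln(\bar p/p_Z(z))\big\rfloor\in\{0,1,\dots,\infty\}.$$

Each level set is a union of at most $J$ intervals. For $z=y-\sum_kh_kx_k$, let $\rho=\min\{1,e(z)/h\}$, where $e(z)$ is the distance from $z$ to the complement of its level set. Then (23) holds.

Put $\xi(z)=\big(-\ln\rho-2\ln(1+j(z))\big)^+$ if $j(z)<\infty$, and $\xi(z)=0$ otherwise. For $t>0$, the set $\{\xi>t\}$ has Lebesgue measure at most

$$\sum_{j\ge0}2Jh\,e^{-t}(1+j)^{-2}\le4Jh\,e^{-t}.$$

Each $z_i=Y_i-\sum_kh_kx_{k,i}$ has a density bounded by $\bar p$, so $\mathbb E\,\xi(z_i)^2$ is uniformly bounded. By Markov's inequality, $\sum_i\xi(z_i)^2=O(n)$ with probability at least $1-\delta/2$. Furthermore,

$$\delta\sum_ij(z_i)\le nL+\sum_i\ln\frac{\bar p}{p_Z(Z_i)}.$$

The last sum is $O(n)$ with probability tending to one, because the differential entropy is finite. Finally, $\ln(1+j)\le\sqrt j$ gives $\ln^2\rho\le2\xi^2+8j$. These three bounds prove (24).

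**Case (d).** Take $\rho=\delta(2+\|x\|+\|y\|)^{-A}$, which satisfies (23). With $a=\min\{1,q/A\}$, we have $\ln^2\rho\le C(1+\|x\|^q+\|y\|^a)$ for a constant $C$. Jensen's inequality gives $\mathbb E\|Y_i\|^a\le(2+\|\bar{\mathbf x}(i)\|)^q$. The sum in (24) therefore has mean $O(n)$, and Markov's inequality proves (24). ∎

## Appendix B: Two Codewords per Sensor Can Be Suboptimal

Let $K=2$ and let $V$ be constant. Under $P$, let $(U_1,U_2)=(0,1)$ with probability one. Under $Q$, let $U_1,U_2$ be uniform bits that differ with probability $2^{-20}$. The channel is

$$Y=(x_1+x_{21},\ 2x_{22})+Z,$$

where $Z$ is standard Gaussian in $\mathbb R^2$. The costs are $|x_1|$ and $|x_{21}|+|x_{22}|$. This MAC is tame by Proposition 1(d).

Put $u=(\ln2)/31$, $\Gamma_2=\sqrt{2un}$ and $\Gamma_1=2\Gamma_2$, and measure amplitudes in units of $\Gamma_2$. If the noiseless outputs of two admissible words differ by $\mathbf b$, then $L$ has mean $u\|\mathbf b\|_2^2$ and variance $O(1/n)$.

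*Three codewords at Sensor 2.* The sensors use only the first channel use. Sensor 1 sends $2$ if it observes only zeros, and $-2$ otherwise. Sensor 2 sends $(1,0)$ if it observes only ones, $(0,1)$ if it observes at most $n/10$ ones, and $(-1,0)$ otherwise.

In each entry below, in units of $u$, the first number is a lower bound on the exponent of the probability of that input under $Q$. The second is the mean of $L$ for the null input against that input.

| | $(1,0)$ | $(0,1)$ | $(-1,0)$ |
|---|---|---|---|
| $2$ | $62+0$ | $31+5$ | $62+4$ |
| $-2$ | $31+16$ | $16+29$ | $0+36$ |

Decide $0$ when each of the five nontrivial statistics $L$ exceeds a threshold slightly below its mean. By (5), this achieves every exponent below $36u$.

*Two codewords at each sensor.* Let the difference between the two codewords of Sensor 2 have $\ell_1$-norm $s\in[0,2]$ in its first component. Its second component then has $\ell_1$-norm at most $2-s$, and the difference for Sensor 1 has $\ell_1$-norm at most $4$.

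The rule $\Phi$ in Section VI-B uses only codewords of the given code. Apply that converse with a grid containing $(P_{U_1},Q_{U_2|U_1=0})$ and $(Q_{U_1},Q_{U_2})$, at which $E$ equals $31u$ and $0$. The exponent is at most

$$u\max_{0\le s\le2}\min\big\{31+s^2+4(2-s)^2,\ \ (4+s)^2+4(2-s)^2\big\}.$$

The second expression is below $36$ unless $s=2$, and there the first equals $35$. The bound is therefore strictly less than $36u$. ∎
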